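# A randomized 0.69 approximation algorithm for the maximization version of the 2-level uncapacitated facility location problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm with expected performance guarantee 0.69 for the maximization version of the two level uncapacitated facility location problem, with the usual shifted objective. The best published guarantee known to us is 1/2. The algorithm mixes independent rounding with Gaussian rounding of a semidefinite relaxation. For every fixed number $k\ge3$ of levels we also exceed 1/2, with a guarantee of the form $\frac12+(1-o(1))\frac{\ln k}{4k}$. Under the Unique Games Conjecture, the term $\frac{\ln k}{4k}$ is asymptotically optimal as $k\to\infty$.

**Key words:** facility location, approximation algorithms, randomized rounding, semidefinite programming

**AMS Subject Classifications:** 68W25, 68W20, 90B80, 90C22

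## 1 Introduction

An instance of the $k$-level uncapacitated facility location problem ($k$-level UFLP) has a set $D$ of clients and a set $V$ of facilities, partitioned into nonempty levels $F_1,\dots,F_k$. A *path* is a set consisting of one facility from each level. Opening facility $v$ costs $f_v\ge0$, and serving client $j$ along an open path $P$ earns $c_{Pj}$. A set $S\subseteq V$ is feasible if it meets every level. We look for a feasible set maximizing

$$C(S)=\sum_{j\in D}\max_{P\subseteq S}c_{Pj}-\sum_{v\in S}f_v .$$

Let $C^*$ be the optimum and let $C_R=\sum_{j\in D}\min_P c_{Pj}-\sum_{v\in V}f_v$. Since $C$ can be negative, solutions are measured from the reference value $C_R$. A randomized polynomial time algorithm has *performance guarantee* $\rho$ if it returns a feasible $S$ with $E[C(S)]-C_R\ge\rho(C^*-C_R)$.

For one level, Cornuéjols, Fisher and Nemhauser [4] obtained the guarantee $1-1/e$, and Ageev and Sviridenko [2] raised it to 0.828. Bumb [3] extended the method of [2] to two levels and obtained 0.47. Zhang and Ye [15] then proved the guarantee 1/2 for any number of levels. We know of no published improvement on their bound.

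Our main result (Section 3) is an algorithm for two levels with

$$E[C(S)]-C_R\ge 0.69\,(C^*-C_R).$$

The proof rests on a branching inequality, which shows that independent rounding can fall short of this ratio only on pairs of facilities whose fractional openings are close to the flow a client sends through the pair. In a semidefinite relaxation the two facilities of such a pair are strongly correlated. A Gaussian rounding therefore tends to open them together, and this makes up the shortfall.

In Section 4 we obtain, for each fixed $k\ge3$, every guarantee below

$$\rho_k=\left[1+\left(\frac{\ln k}{k-1}\right)^{1/(k-1)}\right]^{-1}>\frac12 .$$

Here $\rho_3>0.574$ and $\rho_k=\frac12+(1-o(1))\frac{\ln k}{4k}$. Section 5 gives the asymptotically matching hardness bound, assuming the Unique Games Conjecture. Unlike the algorithm of [3], ours are not derandomized, and we do not claim that 0.69 is optimal.

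## 2 Reduction of the $k$-level UFLP to MAX SAT SP

We use the reduction of [2, 3] and keep Bumb's name for the resulting problem. An instance of MAX SAT SP has nonempty families of paths $I_1,\dots,I_L$, called *clauses*, with weights $w_l\ge0$. A set $S\subseteq V$ satisfies $I_l$ if it contains a path of $I_l$. The aim is to maximize, over all $S\subseteq V$,

$$W(S)=\sum_{l:\ S\text{ satisfies }I_l}w_l+\sum_{v\notin S}f_v. \tag{1}$$

For each client of a UFLP instance, list the paths by nonincreasing profit. Make every proper nonempty initial segment a clause, weighted by the drop in profit from its last path to the next one. These drops telescope, so $W(S)=C(S)-C_R$ for every feasible $S$.

To enforce feasibility, do the following for each path $P_0$: set the costs on $P_0$ to zero, approximate (1), and add $P_0$ to the solution. Return the best set found. The modified objective $W'$ satisfies $W'(S)\le W(S\cup P_0)$, with equality when $P_0\subseteq S$. By considering a path $P_0$ inside an optimal solution, we see that any guarantee for (1) carries over to the UFLP.

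## 3 A 0.69 approximation algorithm for two levels

Let $k=2$, so that paths are pairs and each clause is a graph. We give each clause its own flow variables $x_{lP}$, $P\in I_l$, as in the multi-commodity formulations of [1]. We also introduce vectors $a_0,a_v,b_{lP}$. The relaxation is

$$\max\ \sum_l w_l\sum_{P\in I_l}x_{lP}+\sum_v f_v(1-y_v)$$

subject to the following constraints, for all $l$, $v$ and $P,P'\in I_l$:

$$\sum_{P\in I_l}x_{lP}\le1,\qquad \sum_{P\in I_l:\,v\in P}x_{lP}\le y_v\le 1,\qquad x_{lP}\ge0, \tag{2}$$

$$|a_0|=1,\qquad a_0\cdot a_v=|a_v|^2=y_v,\qquad a_0\cdot b_{lP}=|b_{lP}|^2=x_{lP}, \tag{3}$$

$$a_v\cdot b_{lP}=x_{lP}\ \ (v\in P),\qquad b_{lP}\cdot b_{lP'}=0\ \ (P\ne P'). \tag{4}$$

To see that this relaxes (1), let $y$ be the incidence vector of $S$, let $x$ select one open pair in each satisfied clause, and put $a_v=y_va_0$ and $b_{lP}=x_{lP}a_0$.

### The Algorithm

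Put

$$\lambda=0.828,\qquad p(y)=\min\{1,\ 0.34+\lambda y\},\qquad \sigma(y)=\sqrt{y(1-y)}.$$

Take a feasible solution of (2)–(4), with objective value $\widetilde W$. Apply rounding A with probability 5/6 and rounding B with probability 1/6.

**A.** Open each facility $v$ independently with probability $p(y_v)$.

**B.** Draw a standard Gaussian vector $g$. For $0<y_v<1$, put $Z_v=g\cdot(a_v-y_va_0)/\sigma(y_v)$ and open $v$ if $Z_v>1$. All other facilities stay closed.

Affine probabilities as in A were used in [2, 3]. Rounding B is a threshold rounding of the type studied by Lewin, Livnat and Zwick [10]. Mixing independent and semidefinite roundings goes back to Goemans and Williamson [6].

**Theorem 1** *The set $S$ of opened facilities satisfies $E[W(S)]\ge0.6901\,\widetilde W$.*

We need three lemmas. The first is a probabilistic form of the familiar branching rule for vertex cover [5]. For a graph or hypergraph $G$ with edge weights $\xi_P\ge0$, let $\xi(G)$ be the total weight and $\xi(v)$ the weight of the edges at $v$. When the vertices are opened independently with probabilities $p_v$, let $Q(G)$ be the probability that no edge is completely open.

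**Lemma 1** *Let $G$ be a graph and put $\alpha_v=(1-p_v)e^{\xi(v)}$. Suppose that, for some $\alpha\le1$, every vertex satisfies $\alpha_v\le\alpha$ and $\alpha_v+p_v\alpha^2\le1$. Suppose also that $1-p_up_v\le e^{-\xi_P}$ for every edge $P=\{u,v\}$. Then $Q(G)\le e^{-\xi(G)}$.*

**Proof** The hypotheses pass to subgraphs, so we use induction on the number of edges. If $G$ is a matching, the claim follows from independence. Otherwise some vertex $v$ has a neighbourhood $N$ with $|N|\ge2$. Conditioning on the state of $v$ gives

$$Q(G)=(1-p_v)\,Q(G-v)+p_v\prod_{u\in N}(1-p_u)\cdot Q(G-v-N).$$

Every edge deleted in the last term meets $N$. By induction,

$$Q(G)\le e^{-\xi(G)}\Big(\alpha_v+p_v\prod_{u\in N}\alpha_u\Big)\le e^{-\xi(G)}.\qquad\blacksquare$$

Now fix a clause, drop the index $l$, and discard the pairs with $x_P=0$. Let $t=\sum_Px_P\le1$ and $\gamma=1.761$. For $P=\{u,v\}$ define

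$$\xi_P=\min\{\gamma x_P,\ -\ln(1-p(y_u)p(y_v))\},\qquad \delta_P=\gamma x_P-\xi_P,\qquad\delta=\sum_P\delta_P .$$

Call $P$ *deficient* if $\delta_P>0$. We first determine which pairs can be deficient.

The function $(0.66-\lambda y)e^{\gamma y}$ is largest at $y=0.66/\lambda-1/\gamma$, where it equals $0.70403\ldots$. Hence

$$(1-p(y))e^{\gamma y}\le\sqrt{0.496}\qquad(0\le y\le1). \tag{5}$$

Let $P=\{u,v\}$ be deficient. Write $x=x_P$ and $s=(y_u-x)+(y_v-x)\ge0$. If $p(y_u)=1$, then (5) gives $1-p(y_u)p(y_v)\le e^{-\gamma x}$, which is impossible. So $p(y_u)<1$, and likewise $p(y_v)<1$. It follows that $p(y_u)p(y_v)\ge p(x)^2+\lambda p(x)s$. By the convexity of $-\ln(1-z)$,

$$0<\delta_P\le\Delta(x)-\kappa(x)s, \tag{6}$$

where

$$\Delta(x)=\gamma x+\ln(1-p(x)^2),\qquad\kappa(x)=\frac{\lambda p(x)}{1-p(x)^2}.$$

On the range $p(x)<1$, the function $\kappa$ increases and $\Delta'=\gamma-2\kappa$, so $\Delta$ is concave. We use the following values, rounded to five decimals.

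| $x$ | 0.12 | 0.16 | 0.21 | 0.28 | 0.33 | 0.36 | 0.54 |
|---|---|---|---|---|---|---|---|
| $\Delta$ | −0.00316 | 0.02914 | 0.06319 | 0.09707 | 0.10942 | 0.11115 | −0.01548 |
| $\kappa$ | 0.45081 | 0.50365 | 0.57817 | 0.70354 | 0.81380 | 0.89116 | 1.71310 |

Thus every deficient pair has $0.12<x<0.54$. The tangents at 0.16, 0.28 and 0.36 give, respectively,

$$\Delta(x)\le0.754x-0.0914,\qquad \Delta(x)\le0.354x-0.002,\qquad \Delta(x)\le0.112\ \text{ for }x\ge0.33. \tag{7}$$

**Lemma 2** *Rounding A satisfies the clause with probability at least $(1-e^{-\gamma})t-0.207\,\delta$.*

**Proof** We apply Lemma 1 with $\alpha^2=0.496$. The edge condition holds by the definition of $\xi_P$. By (2) we have $\xi(v)\le\gamma y_v$, so (5) gives $\alpha_v\le\alpha$.

The condition $\alpha_v+p_v\alpha^2\le1$ is trivial when $p(y_v)=1$. Otherwise it follows from

$$\psi(y):=(0.66-\lambda y)(e^{\gamma y}-0.496)\le0.504\qquad(0\le y\le1).$$

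This inequality holds because $\psi''(y)=\gamma e^{\gamma y}\big(\gamma(0.66-\lambda y)-2\lambda\big)<0$, while $\psi(0.375)<0.5032$ and $|\psi'(0.375)|<0.001$.

Since $1-e^{-z}$ is concave and vanishes at 0, and $t\le1$, the clause is satisfied with probability at least

$$1-e^{-\sum_P\xi_P}\ge\sum_Px_P\big(1-e^{-\xi_P/x_P}\big).$$

By (6) and (7), every $\xi_P/x_P$ lies in $[1.4,\gamma]$. On this interval the chord of the exponential gives $e^{-z}\le e^{-\gamma}+0.207(\gamma-z)$. Substituting proves the lemma. ■

**Lemma 3** *Rounding B satisfies the clause with probability at least $1.035\,\delta$.*

**Proof** Let $d=0.158655\ldots$ be the probability that a standard normal variable exceeds 1. Let $K=e^{-1/2}/(2\pi)$, so that $K^2<0.00932$.

Let $J(r)$ be the probability that two jointly normal standard variables with correlation $r$ both exceed 1. Plackett's identity [13] says that $J'(r)$ is their density at $(1,1)$:

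$$J'(r)=\frac{e^{-1/(1+r)}}{2\pi\sqrt{1-r^2}}\le\frac K{\sqrt{1-r^2}} .$$

The logarithmic derivative of $J'$ is $(1+r^2)/((1+r)^2(1-r))>0$, so $J$ is convex. From $J(-1)=0$, $J(0)=d^2$ and $J(1)=d$ we obtain

$$d-J(\cos\varphi)\le K\varphi\quad(0\le\varphi\le\pi),\qquad J(-r)\le d^2(1-r)\quad(0\le r\le1). \tag{8}$$

*One pair.* For a deficient pair $P=\{u,v\}$ with flow $x$, put $Z_P=g\cdot(b_P-xa_0)/\sigma(x)$. Let $E_P$ be the event that $Z_P$, $Z_u$ and $Z_v$ all exceed 1. This event implies that the clause is satisfied.

By (3) and (4), the correlation of $Z_P$ and $Z_v$ is

$$\cos\varphi_v=\sqrt{\frac{x(1-y_v)}{y_v(1-x)}},\qquad 0\le\varphi_v<\pi/2 .$$

The Cauchy–Schwarz inequality gives $\varphi^2\le\int_0^\varphi\cos\cdot\int_0^\varphi\sec\le\sin\varphi\tan\varphi$. Therefore

$$\varphi_v^2\le\frac{y_v-x}{\sigma(x)\sigma(y_v)}. \tag{9}$$

The same holds for $u$. By (8), $\text{Prob}(E_P)\ge d-K(\varphi_u+\varphi_v)$.

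*Two pairs.* Let $P\ne P'$ be deficient, with flows $x$ and $x'$. By (4), the correlation of $Z_P$ and $Z_{P'}$ is $-r$, where $r=xx'/(\sigma(x)\sigma(x'))$. With $h(x)=(1-2x)/(2x(1-x))$ we have the identity

$$2\big(x'h(x)+xh(x')-1+r\big)=\frac{(x-x')^2}{xx'}-\frac{(x-x')^2(1-x-x')^2}{(\sigma(x)+\sigma(x'))^2(1-x)(1-x')}.$$

The right side is nonnegative, because $x+x'\le1$ implies both $(1-x-x')^2\le(1-x)(1-x')$ and $\sigma(x)^2\ge xx'$. So (8) yields

$$\text{Prob}(E_P\cap E_{P'})\le d^2\big(x'h(x)+xh(x')\big).$$

*The union.* We have $\sum_{P'\ne P}x_{P'}\le1-x_P$. The Bonferroni inequality now shows that the clause is satisfied with probability at least

$$\sum_{P=\{u,v\}\text{ deficient}}\big(b(x_P)-K(\varphi_u+\varphi_v)\big),\qquad b(x)=d-d^2\,\frac{\max\{0,1-2x\}}{2x},$$

where the angles in each term are those of the pair $P$. The function $b$ is nondecreasing, and $b(x)\ge0.1838-0.0126/x$ for $x\le1/2$. It remains to prove that every deficient pair satisfies

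$$1.035\,\delta_P+K(\varphi_u+\varphi_v)\le b(x). \tag{10}$$

Let $\omega>0$ be a lower bound on both $\sigma(x)\sigma(y_u)$ and $\sigma(x)\sigma(y_v)$, and let $m\ge1.035$. By (6) and (9), the left side of (10) is at most

$$m\big(\Delta(x)-\kappa(x)s\big)+K\sqrt{2s/\omega}\ \le\ m\Delta(x)+\frac{K^2}{2m\kappa(x)\omega}. \tag{11}$$

If $x\le0.33$, then $s<\Delta(x)/\kappa(x)<0.26$. Hence $y_u,y_v\in[x,1-x]$, and we may take $\omega=x(1-x)$. On this range $1/(\kappa(x)x(1-x))$ is convex, since it is the product of the positive, decreasing, convex functions $(1/p(x)-p(x))/\lambda$ and $1/(x(1-x))$.

Case 1. $0.12<x\le0.21$.

Take $m=1.25$. By (7) and (11), it suffices to show

$$1.25\,(0.754x-0.0914)+\frac{0.00932}{2.5\,\kappa(x)x(1-x)}+\frac{0.0126}x\le0.1838 .$$

The left side is convex. It is below 0.1822 at $x=0.12$ and below 0.1826 at $x=0.21$.

Case 2. $0.21<x\le0.33$.

Take $m=1.035$. It suffices to show

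$$1.035\,(0.354x-0.002)+\frac{0.00932}{2.07\,\kappa(x)x(1-x)}+\frac{0.0126}x\le0.1838 .$$

The left side is again convex. It is below 0.1819 at $x=0.21$ and below 0.1821 at $x=0.33$.

Case 3. $0.33<x<0.54$.

Here $\Delta(x)\le0.112$ and $\kappa(x)>0.81$, so $s<0.14$. Thus $x,y_u,y_v\in[0.32,0.68]$, and we may take $\omega=0.32\cdot0.68$. With $m=1.035$, the bound (11) is below 0.142, whereas $b(x)\ge b(0.33)>0.145$.

This proves (10). ■

**Proof of Theorem 1** Since $5\cdot0.207=1.035$, the terms in $\delta$ cancel when Lemmas 2 and 3 are combined. Each clause is therefore satisfied with probability at least

$$\tfrac56(1-e^{-1.761})\,t\ge0.6901\,t .$$

Each facility $v$ stays closed with probability at least

$$1-\tfrac56(0.34+0.828y_v)-\tfrac d6\ge0.6902-0.69y_v\ge0.6901(1-y_v).$$

The theorem follows by linearity of expectation. ■

**Remark** One of the sets $\emptyset$ and $V$ collects at least half of the total weight in (1). Solving the semidefinite program to small additive error thus gives, in polynomial time, a feasible solution with $\widetilde W\ge(1-10^{-5})\max_SW(S)$. The gap between 0.6901 and 0.69 absorbs this error and that of sampling in finite precision. With Section 2, we obtain the guarantee 0.69 for the two level UFLP.

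## 4 An approximation algorithm for $k$ levels

Fix $k\ge3$. Put $\rho=\rho_k$ and $\beta=\rho k/(k-1)$. Since $(\rho/(1-\rho))^{k-1}=(k-1)/\ln k$, we have $1<\rho/(1-\rho)\le k-1$. Hence $\rho>1/2$ and $\beta\le1$.

### The Algorithm

Maximize the objective of Section 3 subject to the linear constraints (2) alone, and let $\widetilde W$ be the optimum. With probability $1-\beta$, open nothing. Otherwise open each $v$ independently with probability

$$p_v=\min\{1,\ (1-\rho+\rho y_v)/\beta\}.$$

**Theorem 2** *The set $S$ of opened facilities satisfies $E[W(S)]\ge\rho_k\widetilde W$.*

Rational approximation of the parameters, together with Section 2, then gives every guarantee below $\rho_k$ for the $k$-level UFLP.

We use the following lemma. Estimates in a similar spirit, for DNF formulas with large covering number, occur in [14].

**Lemma 4** *If $G$ is a $k$-uniform hypergraph and $1-p_v^k\le e^{-\xi(v)}$ for all $v$, then $Q(G)\le e^{-\xi(G)}$.*

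**Proof** Lowering a probability can only increase $Q$, so we may assume that all $p_v<1$. We use induction on the number of edges. Take an edge $\{v_1,\dots,v_k\}$ with probabilities $p_1\le\dots\le p_k$.

If no edge is open, this edge has a first closed vertex $v_i$. Conditioning on $v_1,\dots,v_{i-1}$ being open cannot increase the probability that $G-v_i$ has no open edge. Hence

$$Q(G)\le\sum_{i=1}^kp_1\cdots p_{i-1}(1-p_i)\,Q(G-v_i)\le e^{-\xi(G)}\sum_{i=1}^kp_1\cdots p_{i-1}\,\phi_1(p_i),$$

where $\phi_j(p)=(1-p^j)/(1-p^k)$.

For $1\le j\le k$ the function $\phi_j$ is nonincreasing, because

$$\frac1{\phi_j(p)}=1+\frac{p^j+\dots+p^{k-1}}{1+\dots+p^{j-1}}$$

is nondecreasing. Consequently

$$\phi_1(p_i)+p_i\phi_j(p_{i+1})\le\phi_1(p_i)+p_i\phi_j(p_i)=\phi_{j+1}(p_i).$$

Applying this for $i=k-1,\dots,1$, with $j=k-i$, bounds the last sum by $\phi_k(p_1)=1$. ■

**Proof of Theorem 2** Each $v$ stays closed with probability at least $\rho(1-y_v)$. The arithmetic-geometric mean inequality gives

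$$(1-\rho+\rho y)^k\ge k^k\Big(\frac{1-\rho}{k-1}\Big)^{k-1}\rho y=\beta^k\,y\ln k .$$

Thus $1-p_v^k\le e^{-y_v\ln k}$, and by (2), Lemma 4 applies to $I_l$ with $\xi_P=x_{lP}\ln k$. A clause with total flow $t\le1$ is therefore satisfied with probability at least

$$\beta(1-k^{-t})\ge\beta(1-1/k)\,t=\rho t.\qquad\blacksquare$$

## 5 A matching bound for many levels

A unique game consists of a biregular bipartite graph with sides $U$ and $U'$, a label set $[R]$, and a permutation $\pi_{uw}$ of $[R]$ for each edge $uw$, where $u\in U$. A labelling $\ell$ satisfies the edge if $\pi_{uw}(\ell(u))=\ell(w)$.

The Unique Games Conjecture [7, 9] states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish games in which a fraction $1-\zeta$ of the edges can be satisfied from games in which at most a fraction $\zeta$ can. A proof has been announced in [12]. We keep the statement as a hypothesis.

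**Theorem 3** *Assume the Unique Games Conjecture. For every $\varepsilon>0$ and every sufficiently large fixed $k$, it is NP-hard to approximate $C^*-C_R$ in the $k$-level UFLP within the factor $\frac12+(1+\varepsilon)\frac{\ln k}{4k}$.*

The reduction follows the long code scheme of [8]. On a product space, let $\mathrm{Inf}_j(g)$ denote the expected variance of $g$ in coordinate $j$, given the other coordinates. We use the following case of a theorem of Mossel [11, Theorem 1.14 and Proposition 1.15].

*Let $(A_j,X_j)$, $j\in[R]$, be independent copies of a fixed pair of nonconstant bits with correlation $r\in[0,1)$. For every $\varepsilon'>0$ there is a $\tau>0$, independent of $R$, with the following property. If $f,g$ take values in $[0,1]$ and all influences of $g$ are at most $\tau$, then*

$$E[f(A)g(X)]\ge\Gamma_r(Ef,Eg)-\varepsilon'. \tag{12}$$

*Here $\Gamma_r(a,z)=\text{Prob}\big(N\le\Phi^{-1}(a),\ N'\ge\Phi^{-1}(1-z)\big)$, where $N,N'$ are jointly normal standard variables with correlation $r$ and distribution function $\Phi$.*

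**Proof of Theorem 3** Fix $0<\varepsilon<1/2$ and let $k$ be large. Put

$$s=\lceil k^{1+\varepsilon}\rceil\le k^2,\qquad z_0=\frac1k\Big\lceil\frac{\ln s}{1-\varepsilon}\Big\rceil,\qquad\mu=\frac1{1-z_0}\le2 .$$

A random subset of $[R]$ has *bias* $q$ if it contains each element independently with probability $q$. Let $A,B,B'$ be independent subsets with biases $1/s$, $1/k$ and $1/k$. Their union has a bias $\eta\le3/k$.

*The instance.* Level $i$ consists of the triples $(i,w,X)$ with $w\in U'$ and $X\subseteq[R]$. Such a facility costs

$$\frac{\mu}{k|U'|}\,\eta^{|X|}(1-\eta)^{R-|X|},$$

so the total cost is $\mu$.

A random clause is formed as follows. Choose $u\in U$ uniformly. Partition $[R]$ into $A_1,\dots,A_s$ by placing each label in a part uniformly and independently. For each $n\le s$ and $i\le k$, choose independently a uniform neighbour $w$ of $u$ and fresh copies of $B$ and $B'$. The facility of the $n$-th path on level $i$ is $(i,w,\pi_{uw}(A_n\cup B\cup B'))$. The clause consists of these $s$ paths.

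Each outcome gives one client. Its profit is the probability of the outcome on the paths of the clause, and zero on all other paths. The instance has polynomial size for fixed $k$ and $R$. As there are more than $s$ paths, $C(S)-C_R=W(S)$ for every feasible $S$.

Case 1. Some labelling $\ell$ satisfies a fraction $1-\zeta$ of the edges.

Open $(i,w,X)$ exactly when $\ell(w)\in X$. If all $ks$ sampled edges are satisfied, then the path with $\ell(u)\in A_n$ is open. For $\zeta\le1/(k^2s)$ this gives

$$C^*-C_R\ge1-ks\zeta+\mu(1-\eta)\ge1+\mu-7/k .$$

Case 2. No labelling satisfies more than a fraction $\zeta$ of the edges.

Fix a set $S$. On subsets $X$ distributed as $A\cup B$, define

$$G_w(X)=\frac1k\sum_{i=1}^k\text{Prob}_{B'}\big((i,w,X\cup B')\notin S\big),\qquad g_u(X)=E_{w\sim u}\,G_w(\pi_{uw}(X)).$$

Let $z_u=Eg_u$, and let $q_u$ be the probability that the clause is satisfied, given $u$. By biregularity, $W(S)=E_u[q_u+\mu z_u]$.

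Corresponding bits of $A$ and $A\cup B$ have correlation $r\le\sqrt{k/s}\le k^{-\varepsilon/2}$. Take $\tau$ from (12) for this pair, with $\varepsilon'=\varepsilon k^{-4}/4$. Call $u$ *bad* if $g_u$ has an influence above $\tau$.

We first show that few vertices are bad. Let $\theta<1$ be the correlation between corresponding bits of $A\cup B$ and $A\cup B\cup B'$. In the orthonormal Fourier bases of these two distributions, averaging over $B'$ multiplies coefficients of degree $n$ by $\theta^n$. Hence

$$\sum_j\mathrm{Inf}_j(G_w)\le\Lambda:=\max_{n\ge1} n\theta^{2n}.$$

If $\mathrm{Inf}_j(g_u)>\tau$, then by convexity of influences at least a fraction $\tau/2$ of the neighbours $w$ have $\mathrm{Inf}_{\pi_{uw}(j)}(G_w)\ge\tau/2$. Label each bad $u$ by such a $j$. Label each $w$ by a random one of its at most $2\Lambda/\tau$ coordinates of influence at least $\tau/2$, and complete the labelling arbitrarily. In expectation this satisfies at least a fraction $\tau^2/(4\Lambda)$ of the edges at each bad vertex. So for $\zeta\le\tau^2/(4\Lambda k)$, at most a fraction $1/k$ of $U$ is bad.

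Now suppose that $u$ is not bad, and write $z=z_u$. If $z\le z_0$, then $q_u+\mu z\le1+\mu z_0=\mu$. Assume therefore that $z>z_0\ge1/k$. Put $H(A)=E_B\,g_u(A\cup B)$, and let $a$ be the probability that $H(A)<(1-\varepsilon)z$. We claim that $a<k^{-3}$.

Suppose not, and let $M=4\sqrt{\ln k}$. On $[-M,M]^2$ the density of $(N,N')$ is at least $e^{-rM^2/(1-r)}=1-o(1)$ times the product of its marginal densities. Each marginal has mass at most $k^{-8}$ outside $[-M,M]$. Thus $\Gamma_r(a,z)\ge(1-\varepsilon/2)az$ for large $k$, uniformly in $a\ge k^{-3}$ and $z\ge1/k$. Apply (12) to $g_u$ and the indicator of the event $H(A)<(1-\varepsilon)z$. This gives

$$(1-\varepsilon)az\ge(1-\varepsilon/2)az-\varepsilon k^{-4}/4,$$

which contradicts $az\ge k^{-4}$. The claim follows.

Given $u$ and $A_n$, the $k$ facilities of the $n$-th path are chosen independently, and their probabilities of being closed add up to $kH(A_n)$. So this path is open with probability at most $e^{-kH(A_n)}$. A union bound over the paths yields

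$$q_u+\mu z\le sk^{-3}+\big(se^{-(1-\varepsilon)kz}+\mu z\big).$$

The bracket is convex in $z$. It is at most $\mu$ at $z=z_0$ and at most $\mu+1/k$ at $z=1$. Hence $q_u+\mu z\le\mu+2/k$. For bad vertices we have $q_u+\mu z_u\le1+\mu$, so $W(S)\le\mu+3/k$.

The ratio of the bounds in the two cases is

$$\frac{\mu+3/k}{1+\mu-7/k}=\frac1{2-z_0}+O\Big(\frac1k\Big)=\frac12+\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\ln k}{4k}+O\Big(\frac1k\Big).$$

Since $\varepsilon$ can be taken arbitrarily small, the theorem follows. ■

## References

[1] K. Aardal, M. Labbé, J. Leung, M. Queyranne. On the two-level uncapacitated facility location problem. *INFORMS Journal on Computing*, 8, 1996.

[2] A. Ageev, M. Sviridenko. An 0.828-approximation algorithm for the uncapacitated facility location problem. *Discrete Applied Mathematics*, 93, 1999.

[3] A.F. Bumb. An approximation algorithm for the 2-level uncapacitated facility location problem. Memorandum 1540, University of Twente, 2000. Journal version in *Operations Research Letters*, 29, 2001.

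[4] G. Cornuéjols, M.L. Fisher, G.L. Nemhauser. Location of bank accounts to optimize float: an analytic study of exact and approximate algorithms. *Management Science*, 23, 1977.

[5] M. Cygan et al. *Parameterized Algorithms*, Chapter 3. Springer, 2015.

[6] M.X. Goemans, D.P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42, 1995.

[7] S. Khot. On the power of unique 2-prover 1-round games. *Proceedings of STOC*, 2002.

[8] S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37, 2007.

[9] S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74, 2008.

[10] M. Lewin, D. Livnat, U. Zwick. Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems. *Proceedings of IPCO*, 2002.

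[11] E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 19, 2010. arXiv:math/0703683.

[12] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[13] R.L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41, 1954.

[14] N. Segerlind, S. Buss, R. Impagliazzo. A switching lemma for small restrictions and lower bounds for $k$-DNF resolution. *SIAM Journal on Computing*, 33, 2004.

[15] J. Zhang, Y. Ye. A note on the maximization version of the multi-level facility location problem. *Operations Research Letters*, 30, 2002.
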